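# Discovering the Local Causal Network around a Target when Feedback Loops Are Long

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonlinear models, existing independence-based methods either assume an acyclic network or return each feedback component as an unoriented clique. We show that, when errors are independent and no variable is hidden, acyclicity can be replaced by the absence of short cycles. Let $g$ be the length of the shortest directed cycle.

In contractive models with bounded in-degree and bounded first moments, any two nonadjacent variables are independent given the parents of one of them, up to an error exponentially small in $g$. For $n$ variables with boundedly many states, such approximate independence holds at all but $o(n)$ nodes of every equilibrium, stable or not, once $g\gg\log n\log\log n$.

We also determine which directions are fixed by the skeleton and v-structures of any directed graph with $g\ge4$. Meek's rules are incomplete for these graphs, and one further rule completes them. For the contractive models above, under strong faithfulness and with $g$ above a constant independent of $n$, the resulting local algorithm learns the depth $k$ network around a target, with all these directions, from $O(\log n)$ samples.

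**Keywords:** Causal network, Feedback, Local structural learning, Orientation rules

## 1. Introduction

A study of one target variable usually needs only a small part of a causal network. Yin et al. (2008) learned the edges at the target by finding parents, children and some descendants (PCD) of one node after another. Zhou et al. (2010) extended this to any depth and stopped the search once the remaining undirected edges were enclosed by directed ones. The computation is local, but its justification requires that no feedback loop exist anywhere. This is a severe demand on a large system. In a sparse random directed graph with mean out-degree above one, a constant fraction of the nodes form one strongly connected component (Karp, 1990). Yet almost none of them lies on a short cycle.

The usual theory of feedback makes no use of the lengths of cycles. For linear models, and for discrete models under a unique solvability condition, d-separation remains valid (Spirtes, 1995; Bongers et al., 2021) and the algorithm of Richardson (1996) applies. Dai et al. (2024) give a local method for linear non-Gaussian models. For general nonlinear models, exact independence is described by σ-separation (Forré and Mooij, 2017), under which a strongly connected component appears as a clique with no orientations (Mooij and Claassen, 2020). The local algorithm of Li et al. (2026) is complete for σ-separation. It allows latent variables and short cycles, but it cannot resolve the inside of a component.

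In this paper we show that the inside can be learned, without a parametric model, when the loops are long. First, we prove that the Markov condition then holds approximately, and that for discrete variables it does so at most nodes without any stability or uniqueness assumption. Second, we extend the completeness theorem of Meek (1995) from acyclic graphs to all directed graphs without cycles of length at most three. This requires a new rule, which can identify a direct cause in a network that has no v-structure at all. Third, we show that the stop rule of Zhou et al. (2010) remains valid, and obtain a local algorithm with a finite-sample guarantee.

Several ingredients have precedents. Decay of influence along long paths was used to learn undirected and ancestral graphs by Anandkumar et al. (2012) and Chen et al. (2021). Our entropy argument is a relative of the bound on the number of fixed points by a feedback vertex set (Riis, 2007; Aracena, 2008). Orientations without v-structures are the in-tournament digraphs of Bang-Jensen et al. (1993), who treat them through 2-SAT. Aboulker et al. (2022) give a structure theorem for those without directed triangles.

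Section 2 describes the model and the algorithm. Section 3 states the main theorems, Section 4 examines their limits, and Section 5 concludes. All proofs are in the Appendix.

## 2. Learning a local structure in the presence of long feedback loops

**Graphs.** Let $G$ be a directed graph on $n$ nodes in which every node $v$ has at most $d$ parents $pa(v)$. Its *girth* $g$ is the length of its shortest directed cycle, or $\infty$ if there is none. We assume $g\ge4$ throughout.

Let $PC(v)$ be the set of parents and children of $v$. A triple $(a,b,c)$ is *unshielded* if $a,c$ are distinct nonadjacent neighbours of $b$. Such a triple is a *v-structure* if $a\to b\leftarrow c$, and a *noncollider* otherwise.

Two graphs of girth at least four are *equivalent* if they have the same skeleton and v-structures. An arc is *compelled* if it occurs in every graph equivalent to $G$. Equivalent graphs have the same girth (fact F1 in the Appendix), so for acyclic graphs these notions are the usual ones.

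A node is *inner* if its skeleton distance from the target $T$ is less than $k$. The depth $k$ network $G_k(T)$ consists of the edges with an inner endpoint.

**Model.** Each variable takes values in a subset of $\mathbb R$ containing $0$, and $E|X_v|\le q$, where $q\ge2$. We call the model *discrete* if all values lie in $\{0,\dots,q-1\}$. The observed vector is an *equilibrium*:
$$X_v=f_v(X_{pa(v)},U_v)\quad\text{almost surely, for every }v,$$
where the errors $U_v$ are independent. If there are several solutions, $X$ may be selected among them in any way.

We use the distance $\rho(x,y)=\min(1,|x-y|)$, summed over coordinates for vectors. We assume that for some $\kappa\ge1$,
$$E\rho\big(f_v(x,U_v),f_v(y,U_v)\big)\le\kappa\rho(x,y).$$
Every discrete model satisfies this with $\kappa=1$.

Following Fisher (1970), consider the iteration $X(0)=0$, $X_v(t+1)=f_v(X_{pa(v)}(t),U_v)$. Put
$$\varepsilon_r=\max_v\max_{t\in\{r,r+1\}}E\rho(X_v,X_v(t)).$$
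The model is *$\theta$-contractive* if $|f_v(x,u)-f_v(y,u)|\le\sum_wL_{vw}|x_w-y_w|$ for nonnegative constants with $\sum_wL_{vw}\le\theta<1$. In that case we may take $\kappa=1$, and induction on $t$ gives $\varepsilon_r\le q\theta^r$.

**Tests.** Define
$$D(v;w\mid S)=\sup_\varphi\inf_m\sup_\psi\Big|E\big[(\varphi(X_v)-m(X_S))\,\psi(X_w,X_S)\big]\Big|.$$
All three functions take values in $[0,1]$, with $\varphi,\psi$ being 1-Lipschitz and $m$ being $\kappa$-Lipschitz. Let $\Delta(v,w\mid S)$ be the smaller of $D(v;w\mid S)$ and $D(w;v\mid S)$. For discrete variables, $\Delta=0$ is equivalent to conditional independence. For continuous variables, the Lipschitz restrictions make $\Delta$ estimable.

We use restricted strong faithfulness, as in Uhler et al. (2013). The model is *$\lambda$-faithful* if $\Delta(v,w\mid S)\ge\lambda$ whenever $|S|\le d$, $v,w\notin S$, and one of the following holds:

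- $v$ and $w$ are adjacent;
- $S$ contains the middle node of a v-structure $(v,b,w)$;
- $S$ omits the middle node of a noncollider $(v,b,w)$.

A test *accepts* $S$ as a separator of $v$ and $w$ if the empirical value of $\Delta(v,w\mid S)$ is below $\lambda/2$.

To find $PCD(v)$, start from all other nodes. Delete a member $w$ whenever a set of at most $d$ other members is accepted as a separator of $v$ and $w$, and record that set. Continue until no deletion is possible. Then estimate $PC(v)$ by $\{w\in PCD(v):v\in PCD(w)\}$, as in Tsamardinos et al. (2006).

**Orientation.** We write Meek's rules as follows.

- **R1.** If $a\to b$ and $(a,b,c)$ is a noncollider, then $b\to c$.
- **R2.** If $a\to b\to c$ and $a,c$ are adjacent, then $a\to c$.
- **R3.** If $a\to b\leftarrow c$, $(a,e,c)$ is a noncollider and $e,b$ are adjacent, then $e\to b$.
- **R4.** If $a\to b\to c$, $(a,e,c)$ is a noncollider and $e,b$ are adjacent, then $e\to c$.

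The new rule applies to an edge $u-v$ in a connected component $H$ of the edges left undirected by R1–R3.

- **Trial rule.** Start from the single arc $v\to u$ and collect all arcs that follow inside $H$ by R1 and R4. If both directions of some edge appear, call $v\to u$ *refuted* and orient $u\to v$.

**Algorithm 1: Local structural learning to depth $k$ with long feedback loops**

*Subroutine Expand$(b)$.*

1. Find $PC(b)$, and find $PC(a)$ for every $a\in PC(b)$.
2. Orient an unshielded triple within $\{b\}\cup PC(b)$ as a v-structure if its middle node is not in the recorded separator of its ends. Otherwise mark it as a noncollider.
3. Mark $b$ as expanded. Apply R1–R3 within the sets $\{x\}\cup PC(x)$, for all expanded $x$, until nothing changes.

*Part 1: Find the edges.* Expand the inner nodes, layer by layer from $T$.

*Part 2: Follow undirected paths.* While an unexpanded node is joined to an inner node by a path of undirected edges, expand the first such node in a fixed order.

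*Part 3: Use the loops.* Fix the undirected components that contain an inner node. Apply the trial rule separately to each of their edges.

*Return* the edges with an inner endpoint, with their orientations.

**Example.** Take a loop $v_1\to v_2\to\cdots\to v_g\to v_1$ with a tail $v_1\to a\to T$. There is no v-structure, so R1–R3 orient nothing. A method based on σ-separation also orients nothing, and it replaces the loop by a clique.

Now try $T\to a$. Rule R1 gives $a\to v_1$, then both $v_1\to v_2$ and $v_1\to v_g$, and then both directions of the whole loop. Thus $T\to a$ is refuted, and $a$ is a direct cause of $T$. The direction of the loop remains open. If $v_2$ has one more parent from outside, the resulting v-structure and R1 orient the loop as well.

## 3. Theoretical results for the algorithm's correctness

Call a node $v$ *$\eta$-Markov* if, for every other node $w$ not adjacent to it,
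$$\Delta(v,w\mid pa(v))\le\eta\quad\text{or}\quad\Delta(v,w\mid pa(w))\le\eta .$$
In an acyclic model every node is $0$-Markov. The first theorem says how much of this survives feedback.

**Theorem 1.**

*(a) Let $r\ge1$. Suppose that no node reachable from $v$ by a directed path of length less than $r$, including $v$, lies on a directed cycle shorter than $2r$. Then $v$ is $\eta$-Markov with $\eta=(\kappa+1)(d+2)\varepsilon_r$. In particular, every node of a $\theta$-contractive model is $\eta$-Markov with $\eta=2(d+2)q\,\theta^{\lfloor g/2\rfloor}$.*

*(b) Let $\tau$ be the least number of nodes meeting all directed cycles. For every discrete model, every equilibrium and every $\eta>0$, at most*
$$(1+2\eta^{-2}\log q)^2\,\tau$$
*nodes fail to be $\eta$-Markov. For fixed $q$ and $\eta$, this is a fraction $O(\log n\log\log n/g)$ of the nodes.*

Part (b) allows arbitrarily strong interactions, unstable equilibria, and a selection among equilibria that depends on the errors. Neither part conflicts with σ-separation. The extra dependences that σ-separation predicts may be present, but they are small.

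The second theorem is purely graphical and needs no bound on degrees.

**Theorem 2.** *Let $G$ be any directed graph of girth at least four. Suppose that the sets $PC(\cdot)$ and the types of triples found by Algorithm 1 are correct. Then the algorithm returns the edges of $G_k(T)$ and orients exactly the compelled ones, each as in $G$. In particular, the v-structures, R1–R3 and one round of the trial rule find all compelled arcs of $G$ in polynomial time.*

By the *error-free run* we mean the run of Algorithm 1 in which these sets and types are read from $G$.

**Theorem 3.** *Suppose that the model is $\lambda$-faithful, and that every node whose set $PC(\cdot)$ is requested in the error-free run is $\lambda/4$-Markov. There is a constant $C=C(d,q,\kappa,\lambda)$ such that, from at least $C\log(n/\delta)$ independent observations, Algorithm 1 returns $G_k(T)$ with exactly its compelled arcs oriented, with probability at least $1-\delta$.*

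For a $\theta$-contractive model, Theorem 1(a) gives the Markov hypothesis for every target and depth as soon as
$$g\ \ge\ 2\left\lceil\frac{\log(8(d+2)q/\lambda)}{\log(1/\theta)}\right\rceil .$$
This bound does not involve $n$, and the whole network may be strongly connected.

For discrete $\lambda$-faithful models with bounded degree, fixed $q$ and $\lambda$, and $g\gg\log n\log\log n$, no stability is needed. By Theorem 1(b), the hypothesis holds for all but $o(n)$ of those targets whose error-free run stays within a fixed distance.

## 4. Limits of the results

The edges that Algorithm 1 leaves undirected cannot be oriented by any method that relies only on our assumptions.

**Theorem 4.** *Let $G$ and $G'$ be equivalent, with girth at least six and in-degrees at most $d$. There are contractive linear Gaussian models on $G$ and $G'$ with the same distribution, and a $\lambda>0$, such that both models are $\lambda$-faithful and all their nodes are $\lambda/4$-Markov.*

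One may also ask whether constant girth suffices in Theorem 1(b). We do not know. Lowering the requirement below the order $\log n$ would already give a superlinear circuit lower bound for an explicit function, which to our knowledge is open. The reduction follows ideas of Riis (2007) and Afshani et al. (2019).

**Proposition 5.** *Suppose that some function $g_0(n)=o(\log n)$ has the following property. For every $\eta>0$, all equilibria of binary models with in-degree at most two and girth at least $g_0(n)$ have $o(n)$ nodes that are not $\eta$-Markov. Then some polynomial-time computable function with $O(m)$ input bits and $m$ output bits has no Boolean circuits of size $O(m)$.*

## 5. Conclusion

For strongly faithful contractive models, local causal discovery needs only the absence of short cycles. The skeleton and v-structures can be found by the usual search, the stop rule of Zhou et al. (2010) still applies, and one new rule supplies the directions that Meek's rules miss.

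Our results exclude latent confounders and cycles of length two or three. The algorithm takes $d$, $\kappa$ and $\lambda$ as given. The constant in the sample size is large, and we have not evaluated the method by simulation.

## Appendix

### A.1 Proof of Theorem 1

The integrand in the definition of $D$ lies in $[-1,1]$ and is $(\kappa+1)$-Lipschitz. Hence, if two laws on at most $d+2$ variables can be coupled with expected distance at most $\varepsilon$ in each coordinate, their values of $D$ differ by at most
$$(\kappa+1)(d+2)\varepsilon.\tag{1}$$
For $S=pa(v)$ we use $m(x)=E\varphi(f_v(x,U_v))$, which is $\kappa$-Lipschitz. Whenever $U_v$ is independent of $(Y,Z)$,
$$E\big[(\varphi(f_v(Z,U_v))-m(Z))\,\psi(Y,Z)\big]=0.\tag{2}$$

**(a)** Write $\ell(u,w)$ for the directed distance from $u$ to $w$. By induction, $X_w(t)$ is a function of the errors $U_u$ with $\ell(u,w)<t$.

Let $w$ be nonadjacent to $v$, and suppose first that $\ell(v,w)\ge r$. Every parent $u$ of $v$ has $\ell(v,u)\ge2r-1\ge r$. Thus $U_v$ is independent of $(X_w(r),X_{pa(v)}(r))$. By (2), $D$ vanishes for the vector $(X_v(r+1),X_w(r),X_{pa(v)}(r))$. By (1), $D(v;w\mid pa(v))\le\eta$.

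If instead $\ell(v,w)<r$, then $w$ lies on no cycle shorter than $2r$, and $\ell(w,v)>r$. The same argument applies with $v$ and $w$ exchanged.

**(b)** Let $F$ be a set of $\tau$ nodes meeting all directed cycles, and order the other nodes topologically. Fix $B\supseteq F$. For $v\notin B$, let $U_{<v}$ be the errors of the earlier nodes outside $B$, and put
$$i_B(v)=I(U_v;X_B,U_{<v})=I(U_v;X_B\mid U_{<v}).$$
The chain rule for mutual information gives
$$\sum_{v\notin B}i_B(v)=I\big((U_v)_{v\notin B};X_B\big)\le|B|\log q.\tag{3}$$

By the structural equations, the variables in $B$ and those earlier than $v$ are functions of $(X_B,U_{<v})$. They include the parents of $v$. By Pinsker's inequality, their joint law with $U_v$ is within total variation $\sqrt{i_B(v)/2}$ of the law in which $U_v$ is independent of them. So (2) gives
$$D(v;w\mid pa(v))\le\sqrt{2\,i_B(v)}\tag{4}$$
for every $w\notin pa(v)$ that lies in $B$ or precedes $v$.

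Let $B^+=B\cup\{v\notin B:i_B(v)>\eta^2/2\}$. By (3), $|B^+|\le(1+2\eta^{-2}\log q)|B|$. We claim that every $v\notin(F^+)^+$ is $\eta$-Markov. Let $w$ be nonadjacent to $v$. If $w\in F^+$ or $w$ precedes $v$, apply (4) with $B=F^+$. Otherwise $w\notin F^+$ and $v$ precedes $w$. Then apply (4) with $B=F$ and the two nodes exchanged.

Finally, Seymour (1995) proved that if every fractional packing of directed cycles with node capacities one has value at most $t$, where $t\ge4$, then $\tau=O(t\log t\log\log t)$. Every such packing has value at most $n/g$, which gives the last assertion. ∎

### A.2 Proof of Theorem 2

Write $N(b)$ for the set of neighbours of $b$. A *hole* is a chordless cycle of length at least four, and a graph without holes is *chordal*. A walk is *unshielded* if all its consecutive triples are. An orientation is *perfect* if it has no v-structure and no directed triangle. We use three facts.

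**F1.** In an orientation without directed triangles, the nodes of any directed cycle include those of a directed hole, since a chord yields a shorter directed cycle. A hole that carries no v-structure is a directed cycle. Consequently equivalent graphs have the same girth.

**F2.** In a chordal graph, every unshielded walk is an induced path. Otherwise take a shortest subwalk of length at least two whose ends are equal or adjacent. Its length is at least three. Its ends are not equal, by minimality. It therefore closes to a hole.

**F3.** A connected chordal graph has a perfect orientation in which a prescribed node has no parent. Maximum cardinality search from that node gives one (Tarjan and Yannakakis, 1984).

The four rules are sound whenever directed triangles are excluded. This is immediate for R1 and R2. In R3, $b\to e$ would force $a\to e\leftarrow c$. In R4, $c\to e$ would force $b\to e$ and then $a\to e$. Both contradict the noncollider $(a,e,c)$.

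Let $\Pi$ be a set of arcs with no opposite pair, and let $H$ be a connected component of the edges that $\Pi$ leaves undirected. Say that $\Pi$ *splits off* $H$ if $a\to b\in\Pi$ implies $a\to c\in\Pi$ for every edge $b-c$ of $H$.

**Lemma 1.** *If $\Pi$ splits off $H$, then $H$ is an induced subgraph. In any orientation extending $\Pi$, a directed triangle or v-structure that uses an edge of $H$ lies inside $H$.*

**Proof.** A node with an arc of $\Pi$ into $H$ has such arcs to all nodes of $H$, so it lies outside $H$. Thus $H$ is induced. Such a node receives no arc from $H$, which excludes a directed triangle with an edge of $H$. It is adjacent to all of $H$, which excludes a v-structure with an edge of $H$. ∎

The next lemma justifies the stop rule. It adapts a lemma of Meek (1995), using the order in which arcs are found in place of a topological order.

**Lemma 2.** *Let $\Pi$ be the set of arcs found in Parts 1 and 2. Then $\Pi$ splits off every undirected component $H$ whose nodes are all expanded.*

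**Proof.** Fix $c\in H$, and let $W$ be the set of nodes joined to $c$ by undirected edges. Every rule application deduced below lies in the closed neighbourhood of a node of $H$, so the algorithm has made it.

If $e\to b\in\Pi$ and $b\in W$, then $e$ is adjacent to $c$ by R1, and $c\to e\notin\Pi$ by R2. Hence
$$e\to c\in\Pi\quad\text{or}\quad e\in W.\tag{5}$$
It remains to show that no arc of $\Pi$ has both ends in $W$. Suppose that $a\to b$ is the first such arc found. By (5), every earlier arc into $W$ starts at a node $e$ with $e\to c\in\Pi$. There are four cases.

- The arc belongs to a v-structure $a\to b\leftarrow e$. If $e\to c$, then R1 gives $c\to a$. If $e\in W$, then R3 gives $c\to b$.
- It follows by R1 from $e\to a$, with $e,b$ nonadjacent. Then $e\to c$, and R1 gives $c\to b$.
- It follows by R2 from $a\to e\to b$. Then $e\to c$, and R2 gives $a\to c$.
- It follows by R3 from $e_1\to b\leftarrow e_2$ and the noncollider $(e_1,a,e_2)$. Then $e_1\to c\leftarrow e_2$, and R3 gives $a\to c$.

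Each case contradicts $a,b\in W$. ∎

We now study perfect orientations of an undirected graph, so all unshielded triples count as noncolliders. An arc $\alpha$ *forces* $\beta$ if some unshielded walk starts with $\alpha$ and ends with $\beta$. This is repeated use of R1, and we include the case $\beta=\alpha$. Forcing is transitive. If $\alpha$ forces $\beta$, then the reverse of $\beta$ forces the reverse of $\alpha$.

**Lemma 3.** *Let $H$ be connected and have a perfect orientation. Suppose that every $N(c)$ induces a chordal graph. If $v\to u$ is not refuted, then some perfect orientation contains it.*

**Proof.** If $H$ is chordal, use F3. Otherwise fix a hole, and let $\Pi^+$ and $\Pi^-$ be the sets of arcs forced by its two directions. If $u\to v$ lay in both, then $v\to u$ would force both directions and be refuted. So assume $u\to v\notin\Pi^-$.

If $\Pi^-$ has no opposite pair, put $\Pi=\Pi^-$. Otherwise it contains an arc $\alpha$ and its reverse. Then $\alpha$ forces the positive direction of the hole, so $\Pi^+\subseteq\Pi^-$. By F1, the given perfect orientation contains one of the two sets, necessarily $\Pi^+$, and we put $\Pi=\Pi^+$. In both cases $\Pi$ has no opposite pair and does not contain $u\to v$.

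Let $a\to b\in\Pi$, and let $c\ne a$ be a neighbour of $b$. We claim that
$$\begin{aligned}&b\to c\in\Pi&&\text{if }a,c\text{ are nonadjacent},\\&a\to c\in\Pi\ \text{ or }\ c\to b\in\Pi&&\text{if }a,c\text{ are adjacent}.\end{aligned}\tag{6}$$
The first line is R1. For the second, extend $a\to b$ backwards, eventually around the hole, to an infinite unshielded walk
$$\cdots\to z_2\to z_1=a\to z_0=b$$
with all arcs in $\Pi$. Let $z_0,\dots,z_j$ be its longest initial segment inside $N(c)$. This segment is finite by F2, and $j\ge1$. The node $z_{j+1}$ is not adjacent to $c$. It also differs from $c$, because it is not adjacent to $z_{j-1}$. Hence $z_j\to c\in\Pi$. If $j=1$, this is $a\to c$. If $j\ge2$, then $z_j$ and $b$ are distinct and nonadjacent by F2, so $c\to b\in\Pi$. This proves (6).

As $\Pi$ has no opposite pair, (6) shows that it has no v-structure and no directed triangle, and that it splits off all its undirected components.

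Every tail of an arc of $\Pi$ is also a head. By (6), every neighbour of a head is therefore a head, so all nodes are heads. Each undirected component thus lies in the neighbourhood of a single node, and is chordal.

Orient these components by F3. If the edge $u-v$ lies in one of them, choose $v$ to have no parent there. By Lemma 1 the result is perfect, and it contains $v\to u$. ∎

**Lemma 4.** *Let $H$ have a perfect orientation. An arc belongs to some perfect orientation of $H$ if and only if it is not refuted.*

**Proof.** Soundness gives one direction. For the other, fix a perfect orientation $O$. Directed walks below refer to $O$. Let $\Sigma$ be the set of arcs $h\to t$ such that $t$ can be reached from a directed cycle by a directed path, possibly of length zero, with the cycle and the path both inside $N(h)$. Let $\Pi$ be the set of arcs forced by arcs of $\Sigma$.

*Step 1: the reverse of every arc of $\Pi$ is refuted.* By reversal of forcing, it suffices to treat $h\to t\in\Sigma$. Among the directed holes $Z$ in $N(h)$ and the directed paths from $Z$ to $t$ in $N(h)$, choose a pair with a shortest path $z,y_1,\dots,y_p=t$. We show that for each direction of $Z$, some unshielded walk in $N(h)$ starts at $t$ and then runs around $Z$ in that direction. This is clear if $t\in Z$, so let $p\ge1$.

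No $y_i$ is adjacent to all of $Z$. Suppose that one were. If it had a parent in $Z$, then the absence of directed triangles would make all nodes of $Z$ its parents, giving a v-structure. So $y_i\to z$. By F1, the cycle $z,y_1,\dots,y_i$ then contains a directed hole closer to $t$, a contradiction.

Within $\{y_1,\dots,y_p\}$, take a shortest path in $H$ from $t$ to a node $y$ that has a neighbour in $Z$. For either direction of $Z$, some consecutive nodes $x,x'$ have $x$ adjacent to $y$ and $x'$ not adjacent to $y$. Then $t,\dots,y,x,x',\dots$ is the required walk.

Now try $t\to h$, and let $t,w_1,w_2,\dots$ be either walk. Rule R1 gives $h\to w_2$. Rule R4, with the noncollider $(t,w_1,w_2)$, gives $w_1\to w_2$. Then R1 orients the rest of the walk. Both directions of $Z$ appear, so $t\to h$ is refuted. In particular, $\Pi\subseteq O$.

*Step 2: $\Pi$ splits off all its undirected components.* Let $a\to b\in\Pi$, and let $b-c$ be undirected. There is an unshielded walk
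$$z_s\to\cdots\to z_1=a\to z_0=b$$
in $\Pi$ whose first arc lies in $\Sigma$. Let $z_0,\dots,z_j$ be its longest initial segment inside $N(c)$. By R1, $j\ge1$.

We claim that $z_j\to c\in\Pi$. If $j<s$, this follows by R1 as in the proof of (6). If $j=s$, put $h=z_s$. By the definition of $\Sigma$, there is an infinite directed walk $\cdots\to t_1\to t_0=z_{s-1}$ in $N(h)$. If $c$ equals some $t_i$ or is a child of one, then $h\to c\in\Sigma$, as claimed. Otherwise $c\to t_0$. Since two parents of a node are always adjacent, induction gives $c\to t_i$ for all $i$. The infinite walk, continued to $b$, then lies in $N(c)$. Hence $c\to b\in\Sigma$, a contradiction.

The nodes $z_0,\dots,z_j$ contain no hole, since by F1 a hole would again give $c\to b\in\Sigma$. If $j\ge2$, then $z_j$ and $b$ are distinct and nonadjacent by F2, and R1 gives $c\to b\in\Pi$, a contradiction. So $j=1$ and $a\to c\in\Pi$.

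*Step 3: conclusion.* Let $v\to u$ be unrefuted. By Step 1, either it lies in $\Pi\subseteq O$, or its edge lies in an undirected component $H'$ of $\Pi$. This component is induced by Lemma 1. Its neighbourhoods are chordal, since a hole in one of them would put arcs of $\Sigma$ inside $H'$. The arc is also unrefuted in $H'$. Lemma 3 gives a perfect orientation of $H'$ containing it, and by Lemma 1 we may substitute this orientation into $O$. ∎

**Proof of Theorem 2.** Part 1 finds all edges of $G_k(T)$. The arcs found in Parts 1 and 2 are compelled, by soundness.

Any other edge of $G_k(T)$ lies in an undirected component $H$ whose nodes are all expanded. All v-structures centred in $H$ have been oriented. By Lemmas 1 and 2, the restrictions to $H$ of the graphs equivalent to $G$ are therefore exactly the perfect orientations of $H$. By Lemma 4, Part 3 orients exactly the compelled arcs of $H$.

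For the last assertion, take $k=n$ and one target in each connected component. Each closure under the rules takes polynomial time. ∎

### A.3 Proof of Theorem 3

Put $\gamma=\lambda/(15(\kappa+1)(d+2))$. Divide $[-q/\gamma,q/\gamma]$ into intervals of length at most $\gamma$, and treat its complement as one more cell. Each variable falls in that last cell with probability at most $\gamma$.

For any set of at most $d+2$ variables, this gives at most $M=M(d,q,\gamma)$ product cells. With $N$ observations, Hoeffding's inequality shows that the empirical and true cell distributions differ by more than $\gamma$ in total variation with probability at most $2^Me^{-2N\gamma^2}$. For a suitable $C$, a union bound shows that with probability at least $1-\delta$ this happens for none of these sets.

On that event, the empirical and true laws can be coupled with expected distance at most $3\gamma$ in each coordinate. By (1), every empirical $\Delta$ is within $\lambda/5$ of its true value. So the tests accept whenever $\Delta\le\lambda/4$ and reject whenever $\Delta\ge\lambda$.

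By faithfulness, no neighbour is ever deleted from a PCD. Let $v$ be $\lambda/4$-Markov, and let $w$ be nonadjacent to it. One of $pa(v)$ and $pa(w)$ is accepted as a separator, so $w\notin PCD(v)$ or $v\notin PCD(w)$. Thus $PC(v)$ is found correctly, and a separator is recorded for each nonneighbour. By faithfulness again, that separator contains the middle node of an unshielded triple $(v,b,w)$ exactly when the triple is a noncollider.

By induction on the expansions, the run coincides with the error-free run, and Theorem 2 applies. ∎

### A.4 Proof of Theorem 4

Let $A$ have algebraically independent entries $A_{vu}$ on the arcs $u\to v$ of $G$, and zeros elsewhere. Take $X=\beta AX+U$ with $U$ standard Gaussian, and let $\beta\to0$ with the graphs fixed. The density is proportional to $\exp(-\|(I-\beta A)x\|^2/2)$.

*The model on $G'$.* Expand all nodes. By Lemmas 1 and 2, $G$ and $G'$ differ only inside the undirected components. Both are perfect on each component $H$, and all nodes of $H$ have the same set $P$ of outside parents. The rows indexed by $H$ contribute
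$$\|R(x_H-\Gamma x_P)\|^2,\qquad R=I-\beta A_{HH},\quad\Gamma=\beta R^{-1}A_{HP}.$$

Since the parents in $H$ of any node of $H$ are pairwise adjacent, $R^\top R$ is supported on the diagonal and the edges of $H$. The same holds for $R'^\top R'$ whenever $R'$ is supported on the diagonal and the arcs of $G'$ in $H$. Between these two spaces of matrices, the map $R'\mapsto R'^\top R'$ has the bijective derivative $E\mapsto E+E^\top$ at $I$. The inverse function theorem gives $R'=I+O(\beta)$ with $R'^\top R'=R^\top R$.

Replace $R$ by $R'$ in every component, and solve each row for its own variable. This gives a linear Gaussian model on $G'$ with the same precision matrix. Comparing first-order terms shows that its coefficients are nonzero and of order $\beta$. Both models are contractive with $\theta=O(\beta)$. By Theorem 1(a), all their nodes are $O(\beta^3)$-Markov.

*Faithfulness.* Write $a_{vw}$ for the weight of the edge between $v$ and $w$, and $\sigma_{vw\cdot S}$ for the conditional covariance. For adjacent nodes, $\sigma_{vw\cdot S}=\beta a_{vw}+O(\beta^2)$. For nonadjacent nodes,
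$$\sigma_{vw\cdot S}=\beta^2\Bigg(\sum_{\substack{b\notin S\\(v,b,w)\text{ noncollider}}}a_{vb}a_{bw}-\sum_{\substack{b\in S\\(v,b,w)\text{ v-structure}}}a_{vb}a_{bw}\Bigg)+O(\beta^3).$$
By algebraic independence, $|\sigma_{vw\cdot S}|\ge c\beta^2$, for some $c>0$, in all cases covered by the definition of faithfulness.

Let $\varphi$ be the standard normal distribution function, and put $\xi=\varphi(X_w)-E[\varphi(X_w)\mid X_S]$. For small $\beta$, both functions $\psi=(1\pm\xi)/2$ are admissible in the definition of $D$. Since $E[m(X_S)\xi]=0$ for every $m$,
$$2D(v;w\mid S)\ge\big|E\operatorname{Cov}(\varphi(X_v),\varphi(X_w)\mid X_S)\big|\ge c'|\sigma_{vw\cdot S}|,$$
with $c'>0$ independent of small $\beta$. The last inequality holds because, for a Gaussian pair $(Y,Z)$, the derivative of $E[\varphi(Y)\varphi(Z)]$ with respect to the covariance is $E[\varphi'(Y)\varphi'(Z)]>0$.

The same bound holds with $v$ and $w$ exchanged. Both models are therefore $\lambda$-faithful with $\lambda$ of order $\beta^2$. For small $\beta$, this exceeds four times the Markov error. ∎

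### A.5 Proof of Proposition 5

Let $\mathbb F$ be the field with $m=2^s$ elements. Consider the function that maps a polynomial $h$ over $\mathbb F$ of degree less than $s$, and a vector $x\in\{0,1\}^{\mathbb F}$, to $(x_{h(i)})_{i\in\mathbb F}$. Suppose that it has circuits of size $O(m)$ and fan-in two. Add three nodes $a_i,b_i,c_i$ for each $i$, giving $n=\Theta(m)$ nodes. Define *link $i$* as the path
$$\text{output }i\to a_i\to b_i\to c_i\to e_i,\qquad e_i=\text{input }h(i).$$

Choose $h$ uniformly, so that its values are uniform and $s$-wise independent. Put $g_0=\max(4,g_0(n))$, which is at most $s$ for large $m$. A cycle shorter than $g_0$ that uses $t$ links is specified by $t$ distinct outputs and a backward path in the circuit from each. There are at most $m^t2^{O(g_0)}$ choices, and each prescribes $t$ values of $h$. The expected number of such cycles is thus $2^{O(g_0)}=o(m)$.

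By pairwise independence, the expected size of the image of $h$ is at least $m/2$. So for some $h$ we can keep at least $m/2-o(m)$ links, ending at distinct inputs, which create no cycle shorter than $g_0$. Fix this $h$, and make the unused inputs and unused added nodes constant.

At each of $a_i,b_i,c_i,e_i$ on a kept link, use the equation $X=(X_{\rm parent}\wedge A)\vee B$, with independent fair bits $A,B$. The circuit makes output $i$ equal to $X_{e_i}$, so each link behaves as a separate monotone loop of four variables. Select its least solution.

Given $X_{e_i}=0$, the law of $(X_{a_i},X_{c_i})$ is that of the open chain $a_i\to b_i\to c_i$, reweighted by a positive function of $X_{c_i}$. Its odds ratio exceeds one. Hence $\Delta(a_i,c_i\mid pa(a_i))$ is a positive constant. By the symmetry of the loop, so is $\Delta(a_i,c_i\mid pa(c_i))$. For some fixed $\eta>0$, there are therefore $\Omega(n)$ nodes that are not $\eta$-Markov, contrary to the hypothesis. ∎
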